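# The Optimal Residual Error of Guiding Vector Fields on SO(3) for Vehicles That Cannot Stop Spinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A guiding vector field on $\mathrm{SO}(3)$ can halt a vehicle on its attitude path only if zero body rate is admissible. This paper quantifies what remains possible when it is not. The body rate is confined to a compact convex set that excludes the origin and whose directions fill a spherical region of area $A>0$ and perimeter $L$. First, we show that the least ultimate attitude error, in the limit of slow progression, is a number $\rho$ independent of the path. A field with one additional virtual coordinate comes arbitrarily close to $\rho$, and no guidance law does better. Second, we prove
$$
\frac{2\pi-A+\sqrt{4\pi^2-L^2}}{2L}\;\le\;\tan\frac{\rho}{2}\;\le\;\frac{2\pi-A}{\sqrt{A(4\pi-A)}} .
$$
Both bounds are equalities for circular regions. For every shape, $\tan(\rho/2)$ lies between $1/2$ and $10/3$ times $(2\pi-A)/L$. If the boundary is smooth and its geodesic curvature is positive and varies by at most ten percent, $\rho$ is given exactly by a threshold of the spherical bicycle equation. The results are kinematic and do not include torque limits.

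## 1. Introduction

Attitude path following separates the curve that a rigid body should trace from the pace at which it is traced. Bautista Villar and Garcia de Marina [1] constructed a singularity-free guiding vector field (SF-GVF) on $\mathrm{SO}(3)$ in which the pace is a function $\nu$ chosen by the designer. They justify this freedom by observing that most platforms can command $\omega=0$, so that $\nu$ may come to rest at a target attitude. They name spin-stabilized vehicles as the exception.

Such a vehicle cannot hold an attitude exactly, but it can hold one approximately. Because rotations do not commute, a body can keep spinning while its axis cones, and return to its initial attitude without ever moving far from it. We ask how far it has to move. The answer measures how far the progression freedom of [1] extends to the vehicles that it leaves out.

Our first result concerns any compact convex set of admissible rates that excludes the origin and spans $\mathbb R^3$. It identifies the optimal error under slow progression with the *holding radius* $\rho$, the radius of the smallest ball of attitudes in which the vehicle can stay forever (Theorem 1). The lower bound covers all guidance laws, including discontinuous, hybrid and predictive ones.

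Our second and main result evaluates $\rho$ (Theorem 2). It gives two bounds that are sharp for circular envelopes, the order of $\tan(\rho/2)$ for all envelopes, and the exact value for smooth envelopes close to circular. The key step is a description of an optimal holding motion for a smooth, positively curved envelope. Its angular velocity runs exactly once around the boundary of the admissible cone, and that cone rolls on a closed curve that bends away from it.

### 1.1. Related works

**Path following on $\mathrm{SO}(3)$.** The SF-GVF of [1] builds on [2]. Bartelt et al. [3] treat matrix Lie groups, and Akhtar [4] assigns the tangential dynamics of a fully actuated rigid body. These works obtain exact convergence for systems that are free to rotate in every direction.

**Oscillatory tracking.** The guidance law of Section 3 uses the transverse-function idea of Morin and Samson [5], in which a virtual oscillator supplies missing directions of motion. Their error is arbitrarily small because the inputs may be arbitrarily large. Gauthier and Zakalyukin [6] give the asymptotic cost of such approximations in shrinking tubes, for sub-Riemannian constraints. We know of no earlier bounds on the optimal error for a general fixed convex envelope.

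**Coning and bicycles.** The coning formula [7] and Poinsot's rolling cones, studied for closed attitude motions in [8], are classical. The coning formula alone settles the circular case. The second inequality of Proposition 2 is the spherical Menzin theorem for convex curves, due to Howe, Pancia and Zakharevich [9], who followed Levi and Tabachnikov [10]. We adapt their proof because we need to control the range of the solution. The link between that theorem and attitude holding, the general lower bound, and the optimality of bicycle motions appear to be new.

### 1.2. Outline

Section 2 states the problem. Section 3 constructs the field and proves its optimality. Section 4 evaluates the holding radius. Section 5 works out two envelopes, and Section 6 concludes.

## 2. Preliminaries and Problem Statement

### 2.1. Rotations and the coning formula

We use the maps ${}^\wedge$, ${}^\vee$, $\exp$, $\log$ and the right Jacobian $J_r$ as in [1]. A rotation $Q$ has angle $\theta(Q)\in[0,\pi]$ and, if $0<\theta<\pi$, a unit axis $n$. Let $\mathcal B_r=\{Q:\theta(Q)\le r\}$. The body rate of a Lipschitz curve $Q(t)$ is $\omega=(Q^\top\dot Q)^\vee$.

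Fix a unit vector $e$, and let $(\vartheta,\varphi)$ be the polar coordinates of $b=Qe$ about $e$. If $\theta<\pi$, then $Q$ is uniquely a rotation by $\psi\in(-\pi,\pi)$ about $e$ followed by the least rotation that takes $e$ to $b$. Moreover,
$$
\cos\tfrac\theta2=\cos\tfrac\vartheta2\cos\tfrac\psi2,\qquad e^\top\omega=\dot\psi-(1-\cos\vartheta)\dot\varphi. \tag{1}
$$
Every closed curve in $\mathcal B_r$, $r<\pi$, therefore satisfies the *coning formula*
$$
\oint e^\top\omega\,dt=-\oint_b(1-\cos\vartheta)\,d\varphi. \tag{2}
$$
The form on the right is smooth away from $-e$. Its norm is $\tan(\vartheta/2)\le\tan(r/2)$, and its differential is the area form.

The basic example is *circular coning*, with $n_\eta=[\cos\eta,-\sin\eta,0]^\top$:
$$
E(\eta)=\exp(r\,n_\eta^\wedge),\qquad (E^\top E')^\vee=\sin r\,n_\eta'+(1-\cos r)e_3. \tag{3}
$$
Its rate makes the constant angle $(\pi-r)/2$ with $e_3$.

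### 2.2. Rate envelope specification

**Assumption 1.** The set $\mathcal U\subset\mathbb R^3$ of admissible body rates is compact and convex, does not contain $0$, and spans $\mathbb R^3$.

The set $\mathcal U$ may be flat, as it is for a fixed spin rate. Let $\mathcal C$ be the closed cone that it generates, and let $\mathcal C^*=\{m:m^\top v\ge0\ \forall v\in\mathcal C\}$. Write $C$ and $C^*$ for their intersections with $\mathbb S^2$. The region $C$ has area $A\in(0,2\pi)$ and perimeter $L\in(0,2\pi)$.

From now on, $e$ is a fixed unit vector in $\operatorname{int}\mathcal C\cap\operatorname{int}\mathcal C^*$. One exists, since a nonzero vector separating the two interiors would lie in $\mathcal C^*\cap(-\mathcal C)=\{0\}$.

**Definition 1 (Holding radius).** A *motion* is a Lipschitz curve $Q:[0,\infty)\to\mathrm{SO}(3)$ whose body rate lies almost everywhere in a compact subset of $\mathcal C\setminus\{0\}$. A *loop* is a periodic motion. The *holding radius* is
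$$
\rho=\rho(C):=\inf_{Q}\ \sup_{t\ge0}\theta(Q(t)),
$$
where the infimum is over all motions.

A change of time puts the rate of any motion in $\mathcal U$. Enlarging $C$ cannot increase $\rho$. Since $C$ contains a spherical cap, (3) shows that $\rho<\pi$.

### 2.3. Problem statement

A path is a smooth map $R_{\rm ref}:\mathbb R\to\mathrm{SO}(3)$, with $\omega_{\rm ref}=(R_{\rm ref}^\top R_{\rm ref}')^\vee$. As in [1], the error is measured from the guiding point: $\|\phi\|=\theta(R_{\rm ref}(\gamma)^\top R)$. A progression behavior is a bounded $C^1$ function $\nu(R,\gamma)$. It is *$\sigma$-slow* if $|\nu|\,\|\omega_{\rm ref}\|\le\sigma$. It may vanish or change sign.

**Problem 1.** For the system $\dot R=R\omega^\wedge$, $\dot\gamma=\nu$ with $\omega\in\mathcal U$, determine the least achievable value of $\limsup_{t\to\infty}\|\phi\|$ in the limit of slow progression, and design a field that approaches it.

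## 3. SF-GVF for vehicles that cannot stop

The field steers the vehicle onto a nearly optimal loop that is carried along the path. Three lemmas provide that loop.

**Lemma 1 (Optimal loops).** The ball $\mathcal B_\rho$ contains a loop for which $b=Qe$ runs once around a Jordan curve, possibly with pauses. In particular, $\rho>0$. If convex regions $C_j\supset C$ converge to $C$, then $\rho(C_j)\to\rho(C)$.

*Proof.* Choose $\delta>0$ with $e^\top v\ge2\delta$ on $C$. Consider a convex region $\tilde C\supset C$ on which $e^\top v\ge\delta$. Parametrize its motions by $e^\top\omega=1$. Their rates then lie in a compact convex set, with $\|\omega\|\le1/\delta$, so uniform limits of motions are motions.

Suppose that $\mathcal B_r$, $r<\pi$, contains a loop for $\tilde C$. By (2), the period of any such loop satisfies
$$T\le\tan(r/2)\operatorname{length}(b).$$
After a left translation, the loop lies in $\mathcal B_{T/\delta}$, and $\operatorname{length}(b)\le T/\delta$. If $T/\delta<\pi$, the same inequality gives $\tan(T/2\delta)\ge\delta$. In all cases $T\ge T_0:=2\delta\arctan\delta$. By the Arzelà–Ascoli theorem, some loop in $\mathcal B_r$ minimizes $\operatorname{length}(b)$.

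For this loop, suppose that $b(t_1)=b(t_2)$ and that $b$ is nonconstant on both arcs between these times. By (1), the rotations in $\mathcal B_r$ with this value of $b$ form an interval in $\psi$. The admissible rate $e$ traverses that interval in one direction. Hence one of the two arcs can be closed into a loop with a shorter $b$, a contradiction. So $b$ runs once around a rectifiable Jordan curve. Green's theorem and (2) give $T\le4\pi$.

Now take $C_j\downarrow C$ with $C_{j+1}\subset\operatorname{int}C_j$. Choose a motion for $C_{j+1}$ in $\mathcal B_{\rho(C_{j+1})+1/j}$. By compactness, there are times with $t_2-t_1\ge1$ and $Q(t_1)=Q(t_2)\exp(v^\wedge)$, where $v$ is as small as we like. The curve
$$Q(t)\exp\Big(\tfrac{t-t_1}{t_2-t_1}\,v^\wedge\Big),\qquad t_1\le t\le t_2,$$
is closed, and its rate differs from $\omega$ by $O(\|v\|)$. It is thus a loop for $C_j$ in $\mathcal B_{\rho(C_{j+1})+2/j}$.

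For large $j$, replace it by a loop in the same ball with period in $[T_0,4\pi]$. A subsequence converges to a loop for $C$ in the ball of radius $\lim\rho(C_j)\le\rho$. Therefore $\lim\rho(C_j)=\rho$, and the preceding paragraphs apply with $\tilde C=C$ and $r=\rho$. General sequences $C_j$ follow by monotonicity. ∎

The next lemma is a periodic form of the maximum principle with a state constraint.

**Lemma 2 (Variations).** Let $Q$ be a loop of period $T$ with $r=\max\theta(Q)<\pi$. Let $Z$ be either empty or the set $\{t:\theta(Q(t))=r\}$. At least one of the following holds.

(a) There are loops uniformly close to $Q$ whose rates lie in compact subsets of $\operatorname{int}\mathcal C$. If $Z\ne\emptyset$, they satisfy $\max\theta<r$.

(b) There are a finite measure $\mu\ge0$ on $Z\subset\mathbb R/T\mathbb Z$ and a periodic function $P$ of bounded variation, not almost everywhere zero, such that
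$$
dP=-n\,d\mu,\qquad m:=Q^\top P\in\mathcal C^*,\qquad m^\top\omega=0\quad\text{a.e.}
$$

*Proof.* Regard $Z$ as a subset of $[0,T]$. Consider all Lipschitz $\zeta:[0,T]\to\mathbb R^3$ with $Q^\top\dot\zeta=v-\alpha\omega$, where $\alpha\ge0$ is constant and the measurable function $v$ takes values in a compact subset of $\operatorname{int}\mathcal C$. The pairs
$$
\big(\zeta(T)-\zeta(0),\ (n^\top\zeta)|_Z+f\big),\qquad f>0\text{ continuous on }Z,
$$
form a convex cone in $\mathbb R^3\times C^0(Z)$. The cone is open, because a small linear function may be added to $\zeta$.

If the cone contains $0$, then some $\zeta$ is periodic with $n^\top\zeta<0$ on $Z$. The curve $\exp(\epsilon\zeta^\wedge)Q$ has rate $(1-\epsilon\alpha)\omega+\epsilon v+O(\epsilon^2)$. Near $Z$, its angle is $\theta+\epsilon n^\top\zeta+O(\epsilon^2)$. This gives (a).

Otherwise, the Hahn–Banach theorem gives $(P_0,\mu)\neq0$ with
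$$
P_0^\top(\zeta(T)-\zeta(0))+\int(n^\top\zeta+f)\,d\mu\ge0
$$
for all such $\zeta$ and $f$. Varying $f$ gives $\mu\ge0$. Adding constants to $\zeta$ gives $\int n\,d\mu=0$. With $P(t)=P_0+\int_{(t,T]}n\,d\mu$, the inequality becomes $\int m^\top(v-\alpha\omega)\,dt\ge0$. Hence $m\in\mathcal C^*$ and $m^\top\omega=0$ almost everywhere. The identity $dP=-n\,d\mu$ holds on the circle. Thus $P=0$ almost everywhere would force $\mu=0$ and $P_0=0$. ∎

**Lemma 3 (Smooth interior loops).** For every $\epsilon>0$, there is a smooth loop $E(\eta)$ in $\mathcal B_{\rho+\epsilon}$ whose rate $\omega_E(\eta)$ lies in the relative interior of $\mathcal U$.

*Proof.* Apply Lemma 2 with $Z=\emptyset$ to the loop of Lemma 1, and suppose that (b) holds. Then $P$ is constant, say of unit length, so $m\in\partial C^*$ and $\dot m=m\times\omega$. It follows that
$$e^\top(m\times\dot m)=-e^\top\omega<0.$$
Hence $m$ winds around $\partial C^*$ a nonzero number of times.

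Apply (2) to the curve $Q^\top$ with the axis $P$. The left side is $-\oint m^\top\omega\,dt=0$. The right side is a nonzero multiple of the area of one component of $\mathbb S^2\setminus\partial C^*$. This is a contradiction, so (a) holds.

Mollify the resulting loop and project it back to $\mathrm{SO}(3)$. The new rate is uniformly close to the mollified rate, so it stays in $\operatorname{int}\mathcal C$. Every ray of $\operatorname{int}\mathcal C$ meets the relative interior of $\mathcal U$, in a point if $\mathcal U$ is flat and in an open interval otherwise. A partition of unity gives the required smooth change of time. ∎

If $\mathcal U$ is flat, let $h$ be the vector with $h^\top v=1$ on $\mathcal U$. Otherwise let $h=0$. Treat $\eta$ as a second virtual coordinate, and put
$$
R_d=R_{\rm ref}(\gamma)E(\eta),\qquad \phi_d=\log(R_d^\top R)^\vee,\qquad d=E^\top\omega_{\rm ref}\,\nu-k\phi_d .
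$$
On $\mathcal D_E=\{(R,\gamma,\eta):\theta(R_d^\top R)<\pi\}$, define the field
$$
\dot\gamma=\nu,\qquad \dot\eta=1-h^\top d,\qquad \omega=\omega_E(\eta)\,\dot\eta+d. \tag{4}
$$

**Proposition 1 (Admissibility and convergence).** For every $\epsilon>0$, there are $k,\sigma>0$, depending only on $\mathcal U$ and $\epsilon$, with the following property. For every path and every $\sigma$-slow $\nu$, the field (4) satisfies $\omega\in\mathcal U$. Its solutions remain in $\mathcal D_E$ for all $t\ge0$, and
$$
\|\phi(t)\|\le\rho+\epsilon+\pi\exp(-kt).
$$

*Proof.* Take $E$ from Lemma 3. The vector $\omega-\omega_E=d-(h^\top d)\omega_E$ is parallel to the affine hull of $\mathcal U$, and $\|d\|\le\sigma+k\pi$. So $\omega\in\mathcal U$ when $k$ and $\sigma$ are small.

If $\omega_d$ is the body rate of $R_d$, then (4) reads $\omega=\omega_d-k\phi_d$. Also,
$$\dot\phi_d=J_r^{-1}(\phi_d)\big(\omega-\exp(-\phi_d^\wedge)\omega_d\big).$$
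Both matrices here fix the row vector $\phi_d^\top$. Hence $\phi_d^\top\dot\phi_d=-k\|\phi_d\|^2$, and $\mathcal D_E$ is forward invariant. All rates are bounded, so solutions are complete. Finally, $\|\phi\|\le\theta(E)+\|\phi_d\|$. ∎

**Theorem 1.** Under Assumption 1, for every $\epsilon>0$ there is $\sigma>0$ such that the following hold for every path.

1. For every $\sigma$-slow $\nu$, the nowhere-vanishing field (4) achieves $\limsup\|\phi\|\le\rho+\epsilon$ from every state in $\mathcal D_E$.
2. Every trajectory with $\omega\in\mathcal U$ and $|\dot\gamma|\,\|\omega_{\rm ref}\|\le\sigma$ has $\limsup\|\phi\|\ge\rho-\epsilon$.
3. Every trajectory with $\omega\in\mathcal U$ along which $\gamma$ converges has $\limsup\|\phi\|\ge\rho$.

*Proof.* Item 1 is Proposition 1, and the field cannot vanish because $0\notin\mathcal U$.

For item 2, the error $R_e=R_{\rm ref}^\top R$ has rate $\omega-R_e^\top\omega_{\rm ref}\dot\gamma$, which lies in the closed $\sigma$-neighborhood of $\mathcal U$. By Lemma 1, the holding radius of that neighborhood tends to $\rho$ as $\sigma\to0$. Apply Definition 1 to each tail of $R_e$.

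For item 3, if $\gamma\to\gamma^*$, then each tail of $R_{\rm ref}(\gamma^*)^\top R$ is a motion. ∎

## 4. Evaluation of the holding radius

Call $C$ *regular* if its boundary is smooth with geodesic curvature $\kappa>0$. In that case, parametrize $\partial C$ by arc length as $c(s)$, oriented so that $p=c'\times c$ points inward. Then
$$
c''=-c+\kappa p,\qquad p'=-\kappa c',\qquad p\times c=-c',\qquad \int_0^L\kappa\,ds=2\pi-A,
$$
and $p$ parametrizes $\partial C^*$.

For $\tau>0$, we describe the ball $\tan(\theta/2)\le\tau$ by the scaled quaternion
$$(w,y)=\sqrt{1+\tau^2}\,\big(\cos\tfrac\theta2,\ n\sin\tfrac\theta2\big).$$
In the ball, $w\ge1$ and $\|y\|\le\tau$, with equalities exactly on its boundary. The kinematics are
$$
\dot w=-\tfrac12y^\top\omega,\qquad \dot y=\tfrac12(w\omega+y\times\omega). \tag{5}
$$
Write $y=ac-uc'+zp$. For a curve with $Q'=2\lambda(s)\,Qc(s)^\wedge$, these equations become
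$$
w'=-\lambda a,\qquad a'=\lambda w-u,\qquad u'=a-(\kappa-\lambda)z,\qquad z'=(\kappa-\lambda)u. \tag{6}
$$

### 4.1. Construction of loops

Set $w=1$, $a=0$, $u=\lambda=\tau\sin\ell$ and $z=\tau\cos\ell$. Then (6) reduces to
$$
\ell'=\tau\sin\ell-\kappa(s). \tag{7}
$$
This is the equation of a spherical bicycle of length $\operatorname{arccot}\tau$ whose front wheel follows $\partial C$ [9, Theorem 4.1].

**Proposition 2 (Bicycle loops).** Let $C$ be regular. There is a least $\tau^*>0$ for which (7) has an $L$-periodic solution with values in $(0,\pi)$. It satisfies $\tau^*\le\max\kappa$ and
$$
\tan\frac\rho2\le\tau^*\le\frac{2\pi-A}{\sqrt{A(4\pi-A)}}.
$$

*Proof.* Such a solution has $\lambda>0$, so it gives a loop with $\tan(\theta/2)\equiv\tau$. One exists whenever $\tau>\max\kappa$, since $[\pi/2,\pi]$ is then forward invariant.

Integrating (7) gives $\tau\int\sin\ell\,ds=2\pi-A$, so these values of $\tau$ are bounded away from zero. Their infimum is attained by compactness: a periodic solution in $[0,\pi]$ cannot touch an endpoint, where $\ell'<0$.

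At $\tau=\tau^*$, the multiplier $\exp(\tau\int\cos\ell\,ds)$ equals $1$. Otherwise, the implicit function theorem would continue the solution to smaller $\tau$. Thus $\int\cos\ell\,ds=0$.

Consider the axis $n=\cos\ell\,p-\sin\ell\,c'$ of this loop. By (5),
$$n'=\sin\ell\,(c+\tau\,n\times c).$$
So $n$ is a regular closed curve of length $(2\pi-A)\sqrt{1+\tau^2}/\tau$. It is simple. Indeed, $s$ is a zero with negative derivative of the function $s_1\mapsto n(s)^\top c(s_1)$. There is only one such zero, because a great circle meets $\partial C$ at most twice.

The tangent $n'$ makes a constant angle with the unit tangent field $c$ along $n$. The total geodesic curvature of $n$ is therefore
$$\int c'^\top(n\times c)\,ds=-\int\cos\ell\,ds=0.$$
By Gauss–Bonnet, $n$ bisects the sphere, so its length is at least $2\pi$. This is the stated bound on $\tau^*$. ∎

A second loop is useful when $C$ is long and thin.

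**Proposition 3 (Four half-turns).** For every $C$, we have $\cos(\rho/2)\ge\sqrt3\,L/(8\sqrt2\,\pi)$.

*Proof.* Let $v_1,v_2\in C$ realize the spherical diameter $D$, and let $v_0$ be their midpoint. Make successive half-turns about the body axes $v_1,v_0,v_2,v_0$. As unit quaternions, $v_0v_2v_0=-v_1$. The motion is therefore a closed geodesic polygon in $\mathbb S^3$ with vertices $1,\ v_1,\ v_1v_0,\ -v_0$.

Consecutive vertices are orthogonal, and opposite vertices have inner product $-\cos(D/2)$. The normalized sum of the vertices thus has inner product $\sin(D/4)/\sqrt2$ with each vertex, and at least that much along the edges. Left-translating this center to the identity gives
$$\cos(\rho/2)\ge\sin(D/4)/\sqrt2.$$
By the spherical Jung theorem [11], $C$ lies in a cap of radius $\beta<\pi/2$ with $\sin\beta\le\frac2{\sqrt3}\sin(D/2)$. Hence $L\le2\pi\sin\beta\le\frac{8\pi}{\sqrt3}\sin(D/4)$. ∎

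### 4.2. Structure of an optimal loop

For the rest of this section, $\tau=\tan(\rho/2)$.

**Lemma 4 (One lap of the boundary).** Let $C$ be regular. There is an $L$-periodic loop $Q(s)$ in $\mathcal B_\rho$ with $Q'=2\lambda Qc^\wedge$. Its contact set $Z=\{w=1\}$ is nonempty, $a=0$ on $Z$, and
$$
\lambda=\kappa/2\ \text{ off }Z,\qquad \lambda=u\ge\kappa/2\ \text{ a.e. on }Z. \tag{8}
$$

*Proof.* Take the loop of Lemma 1, parametrized by $\|\omega\|=1$. It touches the boundary of $\mathcal B_\rho$, and no loop lies in a smaller ball. So alternative (b) of Lemma 2 holds on its contact set $Z$. Since $Q^\top n=n$,
$$
dm=m\times\omega\,dt-n\,d\mu. \tag{9}
$$

*Step 1: $n\notin\pm C^*$ on $Z$.* Suppose that $0\in Z$ and $y_0=y(0)\in\mathcal C^*$. By (5) and $w\ge1$,
$$
0\ge\int_0^ty_0^\top\omega+\int_0^t(y-y_0)^\top\omega .
$$
The first integrand is nonnegative, and the second integral is $O(t^2)$. So the mean of $y_0^\top\omega$ over $[0,t]$ tends to zero. By strict convexity, $\omega$ tends in mean to the unique $\omega_0\in C$ orthogonal to $y_0$. Then
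$$y-y_0=\tfrac t2(\omega_0+y_0\times\omega_0)+o(t),$$
and the second integral equals $t^2/4+o(t^2)$. This is a contradiction. The case $y_0\in-\mathcal C^*$ is the same in backward time.

*Step 2: $m$ is continuous and nowhere zero.* Suppose that a one-sided limit of $P$ vanishes at $t_0\in Z$. If $\mu$ charged every neighborhood of $t_0$, then $dP=-n\,d\mu$ would make $m$ nonzero and nearly parallel to $n(t_0)$ or $-n(t_0)$ at nearby times. This contradicts $m\in\mathcal C^*$ and Step 1. So $P$ vanishes near $t_0$. Off $Z$, the function $P$ is locally constant. The set of times at which a one-sided limit vanishes is thus open and closed, and hence empty.

Now $m\in\mathcal C^*$ and $m^\top\omega=0$ force $m=\|m\|p(s)$ and $\omega=c(s)$ for a common parameter $s=s(t)$. This parameter has one-sided limits $s^\pm$. At $t_0\in Z$, maximality of $\theta$ gives $n^\top c(s^+)\le0$. Therefore, in
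$$
0=m(t_0+)^\top c(s^+)=m(t_0-)^\top c(s^+)-\mu\{t_0\}\,n^\top c(s^+),
$$
both terms on the right are nonnegative and must vanish. The first gives $s^+=s^-$. The jump $-\mu\{t_0\}n$ is then parallel to $p$, so it is zero by Step 1. Thus $s(t)$ is continuous and of bounded variation, and $Q$ is $C^1$.

*Step 3: $s$ increases.* On $Z$, we have $a=-2\dot w=0$. Hence $u\ne0$ there by Step 1, and $|u|$ is bounded below on $Z$ by compactness. The $c'$-component of (9) and the derivative of $a=y^\top c(s)$ give
$$
\kappa\,ds=dt-\frac{u}{\tau\|m\|}\,d\mu,\qquad da=\tfrac12w\,dt-u\,ds. \tag{10}
$$
The derivative measure of a continuous function of bounded variation vanishes on each level set [12, Proposition 3.92]. Applied to $a$, this gives $ds=dt/(2u)$ on $Z$.

On $Z\cap\{u<0\}$, this measure is nonpositive, whereas the first identity in (10) makes it nonnegative. So both $dt$ and $\mu$ vanish on that set. On the rest of $Z$, the first identity gives $\kappa\,ds\le dt$. Off $Z$, it gives $\kappa\,ds=dt$. Hence $s$ is increasing and bi-Lipschitz, and $2\lambda=dt/ds$ satisfies (8).

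*Step 4: there is one lap.* Let $s$ increase by $NL$ in one period. Since $\dot b=Q(c\times e)\ne0$, Lemma 1 makes $b$ a simple regular closed curve in the plane $\mathbb S^2\setminus\{-e\}$.

Contract $Q$ to the identity inside $\mathcal B_\rho$. This deforms the tangent field of $b$, through nonzero tangent vectors of that plane, into the vectors $c(s)\times e$ based at $e$. These turn $N$ times. Hopf's Umlaufsatz gives $N=1$. ∎

**Proposition 4 (Lower bound).** Let $C$ be regular. The loop of Lemma 4 satisfies
$$
\int_0^L(2\lambda-\kappa)\,ds\ge\sqrt{4\pi^2-L^2},\qquad \int_0^L\lambda\,ds\le\tau L. \tag{11}
$$
Consequently, $2\tau L\ge2\pi-A+\sqrt{4\pi^2-L^2}$.

*Proof.* By (6),
$$
\Big(\arctan\frac aw\Big)'=\lambda-\frac{uw}{w^2+a^2}\ge\lambda-\tau .
$$
Integrating over a period gives the second inequality.

For the first, consider the spatial direction $x=Qc$ of the angular velocity. We have
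$$x'=Qc',\qquad x''=-x+(2\lambda-\kappa)\,x\times x'.$$
So $x$ is a closed unit-speed $C^{1,1}$ curve of length $L$, with geodesic curvature $2\lambda-\kappa\ge0$. Let $K$ be its total geodesic curvature.

Since $L<2\pi$, the curve lies in an open hemisphere. Its central projection is a closed plane curve of nonnegative curvature, and so has rotation index $j\ge1$. In polar coordinates about the center of the hemisphere, Gauss–Bonnet gives
$$
K=2\pi j-\oint_x(1-\cos\vartheta)\,d\varphi\ge2\pi j-L .
$$
If $j\ge2$, then $K>2\pi$. If $j=1$, then $x$ is a simple convex curve enclosing the area $2\pi-K$, and the spherical isoperimetric inequality gives $L^2+K^2\ge4\pi^2$. In both cases, $K\ge\sqrt{4\pi^2-L^2}$. ∎

**Proposition 5 (Optimality of bicycle loops).** If $C$ is regular and $\max\kappa\le1.1\min\kappa$, then $\tan(\rho/2)=\tau^*$.

*Proof.* Let $\kappa_0=\min\kappa$. By the spherical rolling theorem [13], $C$ lies in a cap whose boundary has curvature $\kappa_0$. Hence $L\le2\pi/\sqrt{1+\kappa_0^2}$, that is, $\sqrt{4\pi^2-L^2}\ge\kappa_0L$. Propositions 2 and 4 give $\kappa_0\le\tau\le1.1\kappa_0$.

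The function $2\lambda-\kappa$ vanishes off $Z$ and is at most $1.2\kappa_0$ on $Z$. By (11), $Z$ has length at least $5L/6$.

We show that the complement of $Z$ is empty. Call its components *free arcs*. Each point of a free arc is at a distance $\xi\le L/12$ from the nearer endpoint. Thus $\xi\le\pi/6$ and $\kappa_0\xi\le\pi/6$.

At an endpoint, $w=1$ and $a=0$. The one-sided derivative $w''=\lambda(u-\lambda)$ is nonnegative there, so $u\ge\kappa_0/2$.

On a free arc, $a'=\lambda w-u\ge-0.6\kappa_0$. Therefore $a\ge-0.6\kappa_0\xi$ at distance $\xi$ from the left endpoint, and $a\le0.6\kappa_0\xi$ at distance $\xi$ from the right endpoint. Also, $|\kappa z/2|\le0.605\kappa_0^2$. Integrating (6) from the nearer endpoint, where $u=u_{\rm end}$, gives
$$
\begin{aligned}
u&\ge u_{\rm end}-0.3\kappa_0\xi^2-0.605\kappa_0^2\xi>u_{\rm end}-0.4\kappa_0,\\
w&\le1+0.165\kappa_0^2\xi^2<1.05 .
\end{aligned}\tag{12}
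$$
In particular, $u>0$ on every free arc.

Next, consider the open set on which $z^2>\tau^2-\kappa_0^2$. There $z'=(\kappa-\lambda)u>0$ almost everywhere. Indeed, off $Z$ we have $\lambda=\kappa/2$, and on $Z$ we have $0<\lambda=u<\kappa_0$. This set therefore contains no extremum of the periodic function $z$, so it is empty. Since $u^2+z^2=\tau^2$ on $Z$, it follows that $u_{\rm end}\ge\kappa_0$.

By (12), on a free arc we now have
$$a'=\lambda w-u<0.55\cdot1.05\,\kappa_0-0.6\kappa_0<0.$$
This is impossible, because $a$ vanishes at both endpoints.

Thus $w\equiv1$, $a\equiv0$ and $u=\lambda>0$. The loop comes from a periodic solution of (7) in $(0,\pi)$, so $\tau\ge\tau^*$. Proposition 2 gives the reverse inequality. ∎

**Theorem 2.** Under Assumption 1, the following hold.

1. The holding radius satisfies
$$
\frac{2\pi-A+\sqrt{4\pi^2-L^2}}{2L}\le\tan\frac\rho2\le\frac{2\pi-A}{\sqrt{A(4\pi-A)}} .
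$$
If $C$ is a cap of radius $\beta$, both bounds are equalities and $\rho=\pi-2\beta$.
2. With $\bar\kappa=(2\pi-A)/L$,
$$\tfrac12\bar\kappa<\tan(\rho/2)<\tfrac{10}{3}\bar\kappa .$$
3. If $C$ is regular and $\max\kappa\le1.1\min\kappa$, then $\tan(\rho/2)$ is the least $\tau$ for which (7) has an $L$-periodic solution in $(0,\pi)$.

*Proof.* For regular $C$, the bounds in item 1 are Propositions 4 and 2. In general, approximate $C$ by regular regions, from outside for the lower bound and from inside for the upper bound. The radius $\rho$ is monotone, and $A$ and $L$ are continuous. For a cap, $L=2\pi\sin\beta$ and $2\pi-A=2\pi\cos\beta$, so both bounds equal $\cot\beta$.

The lower bound of item 2 follows from item 1. The upper bound of item 1 is equivalent to $\sin(\rho/2)\le(2\pi-A)/2\pi$. Dividing by the bound of Proposition 3 gives $\tan(\rho/2)\le(4\sqrt2/\sqrt3)\,\bar\kappa<\frac{10}3\bar\kappa$.

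Item 3 is Proposition 5. ∎

**Remark 1.** By item 1, a circular envelope has the largest holding radius among all envelopes of the same solid angle.

## 5. Examples

### 5.1. Fixed spin with a norm limit on the transverse rate

Let $\mathcal U=\{\omega_3=\Omega,\ \omega_1^2+\omega_2^2\le U^2\}$, with $\Omega,U>0$. Theorem 2 gives
$$\rho=2\arctan(\Omega/U).$$
Here the field is explicit. Use the loop (3) in (4), with time scaled so that $\omega_3=\Omega$. The transverse command then has norm at most $\Omega\cot(r/2)+\|d\|/\sin(r/2)$. If $\sigma+k\pi<U$, the field is therefore admissible with
$$
r=2\arctan\frac\Omega U+2\arcsin\frac{\sigma+k\pi}{\sqrt{U^2+\Omega^2}},
$$
and it achieves $\limsup\|\phi\|\le r$.

For instance, take the Lissajous path of [1] and the behavior $\nu=-\nu_0\tanh(\gamma-\gamma^*)$. If $U=10\Omega$, no law can hold the target with an ultimate error below $2\arctan0.1\approx11.42^\circ$. The field approaches this value as $\nu_0,k\to0$.

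### 5.2. Fixed spin with per-axis limits

Let $\mathcal U=\{\omega_3=\Omega,\ |\omega_1|\le U,\ |\omega_2|\le U\}$. Then
$$
A=4\arcsin\frac{U^2}{U^2+\Omega^2},\qquad L=8\arctan\frac{U}{\sqrt{U^2+\Omega^2}} .
$$
For $U=10\Omega$, Theorem 2 gives $9.69^\circ<\rho<10.29^\circ$. Comparing with the circumscribed and inscribed discs gives only the interval from about $8.09^\circ$ to $11.42^\circ$.

## 6. Conclusion

The progression freedom of [1] extends to spinning vehicles, for slow progression, up to a residual error that no guidance law can remove. That error is the holding radius of the rate envelope. It is bounded on both sides by the area and perimeter of the set of admissible directions, with equality for circular envelopes. For smooth envelopes whose curvature varies by at most ten percent, it is given exactly by a bicycle threshold.

The constants $1.1$ and $10/3$ have not been optimized, and the exact radius for polygonal envelopes remains open. The effects of torque limits and of fast progression also remain to be determined.
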